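# The Limits of Model Averaging in Interpolating Regression and Synthetic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spiess, Imbens, and Venugopal (2023) show that minimum-norm interpolating regression and minimum-norm synthetic control are convex averages of the models that omit one covariate or one donor. We determine how far this property extends when ties are broken by a sum $\sum_i\varphi(\cdot_i)$ with $\varphi$ strictly convex. For regression, with $\varphi$ finite and minimized at zero, it holds for all full-rank data if and only if $\varphi$ is a possibly asymmetric elastic net. For synthetic control, it holds for all panels and all scalings of the weights if and only if $\varphi$ is differentiable, $\varphi'(w)$ is concave, and $w\varphi'(w)$ is convex. In the Cressie–Read family, where scaling is irrelevant, this is exactly the range from empirical likelihood through entropy to the Euclidean norm. For every penalty outside these classes, we construct data (and, for synthetic control, a scaling) on which every leave-one-out model predicts the target exactly while the full model does not.

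## 1 Introduction

An over-parameterized model can fit the training data in many ways, and the analyst must choose among them. This note asks which rules for making that choice allow the complex model to be read as an average of simpler ones.

The question comes from Spiess, Imbens, and Venugopal (2023), henceforth SIV. They break ties by the Euclidean norm. They prove that interpolating regression and synthetic control then lie in the convex hull of their own leave-one-out versions, and their bounds on imputation risk rest on this fact. The property also has a practical meaning. Applied studies often re-estimate a synthetic control with each donor removed in turn (Abadie et al., 2015). Model averaging says precisely that these estimates bracket the reported one, whatever the post-treatment outcomes.

Many other penalties are in use, including the elastic net (Zou and Hastie, 2005; Doudchenko and Imbens, 2016), entropy (Hainmueller, 2012), and empirical likelihood (Owen, 1988). One might expect convexity of the problem to deliver model averaging for all of them. Alternatively, one might expect it to need a quadratic objective, as the known proofs do. Neither is the case. We classify the penalties that apply one strictly convex function to each coordinate and sum the results. Some common cases are as follows.

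| Penalty | Interpolating regression | Synthetic control |
|---|---|---|
| $\ell_p$ norm, $2<p<\infty$ | can fail | can fail |
| Euclidean norm | holds (SIV) | holds (SIV) |
| Elastic net | holds | same as Euclidean norm |
| $\ell_p$ norm, $1<p<2$ | can fail | holds |
| Entropy, Hellinger, empirical likelihood | not defined | holds |
| Neyman's $\chi^2$ | not defined | can fail |

Outside the classes we identify, the risk bound of SIV cannot be rescued by a larger constant. There are data on which all leave-one-out models have zero loss and the full model has positive loss. Two shorter results complete the picture. Among our regression penalties, only the Euclidean norm has the variance-reduction property of SIV. Among differentiable, strictly convex measures of pre-treatment fit, only squared error permits model averaging.

The closest work after SIV concerns the Euclidean norm. Shen et al. (2023) develop leave-out identities for the least-squares interpolator, including a leave-one-covariate-out formula. Related identities underlie volume sampling (Dereziński and Warmuth, 2017). For other objectives, Ben-Tal and Teboulle (1990) show that the minimizer of a strictly increasing function of the absolute residuals of an overdetermined system lies in the convex hull of the solutions of its nonsingular square subsystems. In our setting, this represents the full regression as an average of the *smallest* interpolating models. Our examples show that this does not carry over to models with one covariate fewer. General dispersion penalties appear in calibration (Deville and Särndal, 1992) and in synthetic control (Ben-Michael et al., 2021; Liao et al., 2025), but we know of no earlier leave-one-out averaging theorem or converse for them. Our positive results reuse two devices from the proof of SIV: moving along a separating direction to the boundary, and letting a penalty vanish.

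Section 2 treats regression, and Section 3 treats synthetic control. Section 4 gives the consequences for risk, and Section 5 discusses limitations. Proofs are in the appendix.

## 2 Model Averaging for Linear Regression

We first show by example that model averaging can fail, and then identify the penalties for which it cannot.

### 2.1 Setup and Estimator

Let $X\in\mathbb R^{n\times N}$ and $Y\in\mathbb R^n$ with $N>n$, and write $J=\{1,\dots,N\}$. A *regression penalty* is a strictly convex function $\varphi:\mathbb R\to\mathbb R$ with minimum $\varphi(0)=0$. It need not be differentiable or symmetric. We use the rank condition of SIV.

**Assumption 1 (Full rank).** The matrix $X$ has rank $n$ after any one column is deleted.

For $J'=J$ or $J'=J\setminus\{j\}$, the estimator is the unique solution
$$\hat\beta^{J'}=\arg\min\Big\{\sum_{i}\varphi(\beta_i):\ X\beta=Y,\ \beta_i=0\text{ for }i\notin J'\Big\}.$$
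*Model averaging* holds if $\hat\beta^J$ is a convex combination of the $\hat\beta^{J\setminus\{j\}}$, $j\in J$.

### 2.2 Motivating Example

Take $\varphi(b)=b^4/4$ and
$$X=\begin{pmatrix}8&8&1&1\\1&-1&-1&1\end{pmatrix},\qquad Y=\begin{pmatrix}34\\0\end{pmatrix}.$$
Then $\hat\beta^J=(2,2,1,1)$, because this vector interpolates and the gradient of the penalty there is the first row of $X$. Its prediction at $x=(0,0,1,1)$ is $2$.

Without covariate 1, the interpolating models are $(0,4,-1,3)+\tau(0,-2,9,7)$. Without covariate 3, they are $(1,3,0,2)+\tau(-9,7,0,16)$. On both lines the prediction is $2+16\tau$. The derivatives of the penalty at $\tau=0$ are $52$ and $308$, so both minimizers have $\tau<0$. Covariates 2 and 4 behave in the same way by symmetry. Deleting any covariate therefore lowers the prediction, and model averaging fails.

### 2.3 Theoretical Properties

Call $\varphi$ an *elastic net* if
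$$\varphi(b)=\tfrac c2 b^2+c_+\max(b,0)+c_-\max(-b,0)\qquad\text{for some }c>0,\ c_+,c_-\ge0.\tag{EN}$$

**Proposition 1 (Model averaging characterizes the elastic net).** *Let $\varphi$ be a regression penalty.*

1. *If (EN) holds, then model averaging holds for all $(X,Y)$ satisfying Assumption 1.*
2. *Otherwise, there are $(X,Y)$ satisfying Assumption 1 and $x\in\mathbb R^N$ such that*
$$x'\hat\beta^{J\setminus\{j\}}=0\ \text{ for all }j\in J,\qquad x'\hat\beta^J=1.$$

In the second case, the full model is not even an affine combination of the simpler ones. This applies to $|b|^p$ for every $p\in(1,\infty)$ other than $2$.

The construction combines blocks of strong covariates with many weak ones. The coefficient on a weak covariate is the inverse of $\varphi'$ evaluated at a linear score, and deleting a strong covariate spreads these scores out. Unless (EN) holds, the spread can be chosen to shrink the total coefficient on the weak covariates. Deleting a weak covariate shrinks this total as well, and we tune the two effects to be equal.

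SIV also show that, for the Euclidean norm, an additional covariate cannot increase $\operatorname{tr}\operatorname{Var}(\hat\beta\mid X)$ in the interpolation regime. This property does not extend to any other regression penalty.

**Proposition 2 (Variance reduction requires the Euclidean norm).** *If a regression penalty is not a multiple of $b^2$, there are $X\in\mathbb R^{2\times3}$ satisfying Assumption 1 and a bounded random $Y$ such that*
$$\operatorname{tr}\operatorname{Var}(\hat\beta^{J}\mid X)>\operatorname{tr}\operatorname{Var}(\hat\beta^{J\setminus\{3\}}\mid X).$$

## 3 Model Averaging for Synthetic Control

Synthetic-control weights cannot change sign. This makes the class of admissible penalties much larger.

### 3.1 Setup and Estimator

Let the columns of $X\in\mathbb R^{T\times N}$ hold the pre-treatment outcomes of the donors $J=\{1,\dots,N\}$, where $N\ge2$. Let $Y\in\mathbb R^T$ hold those of the target. For nonempty $J'\subseteq J$, let $\mathcal W^{J'}$ be the set of nonnegative weight vectors that sum to one and vanish outside $J'$. Let $\widehat{\mathcal W}^{J'}$ be the set of minimizers of $\|Y-Xw\|^2$ over $\mathcal W^{J'}$.

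A *dispersion penalty* is a strictly convex function $\varphi:(0,\infty)\to\mathbb R$, extended to zero by its limit $\varphi(0)\in(-\infty,\infty]$. Given a scale $\sigma>0$, we break ties by
$$\hat w^{J'}=\arg\min_{w\in\widehat{\mathcal W}^{J'}}\ \sum_{i\in S}\varphi(\sigma w_i),\tag{1}$$
where $S$ is the set of donors with positive weight in some element of $\widehat{\mathcal W}^{J'}$. The scale is the total to which weights are normalized before they are penalized. It is held fixed when a donor is removed.

Restricting the sum to $S$ matters only if $\varphi(0)=\infty$. It is the convention implied by penalization, since we show in the appendix that $\hat w^{J'}$ is the limit as $\eta\downarrow0$ of
$$\hat w^{J'}_\eta=\arg\min_{w\in\mathcal W^{J'}}\ \|Y-Xw\|^2+\eta\sum_{i\in J'}\varphi(\sigma w_i).\tag{2}$$
*Model averaging* holds if $\hat w^J$ is a convex combination of the $\hat w^{J\setminus\{j\}}$, and likewise for (2).

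The leading examples are the penalties of Cressie and Read (1984), which we index by $\varphi_p''(w)=w^{p-2}$. The values $p=2,1,\tfrac12,0,-1$ give the Euclidean norm, entropy, Hellinger distance, empirical likelihood, and Neyman's $\chi^2$. For these penalties, (1) does not depend on $\sigma$.

### 3.2 Motivating Example

Take eight donors and four periods. For $j\le7$, donor $j$ has outcomes $(\cos2\omega_j,\sin2\omega_j,\cos3\omega_j,\sin3\omega_j)$ with $\omega_j=2\pi j/7$. Donor 8 and the target have outcomes zero. The perfect fits are the nonnegative weights of the form
$$w_j=\mu+u_1\cos\omega_j+u_2\sin\omega_j\quad(j\le7),\qquad w_8=s=1-7\mu.$$
With all donors, every dispersion penalty selects equal weights, so $s=1/8$. Removing donor 8 gives $s=0$. Removing a donor $j\le7$ gives $w_i=\mu(1-\cos(\omega_i-\omega_j))$ for $i\le 7$, by reflection symmetry.

The Euclidean norm then selects $s=3/17$, and empirical likelihood selects $s=1/7$. Both exceed $1/8$, as model averaging requires. For $\varphi(w)=1/w$, we use $\sum_{i=1}^6(1-\cos\omega_i)^{-1}=8$ to write the penalty as $56/(1-s)+1/s$. Its minimizer is $s=1/(1+\sqrt{56})<1/8$. Under Neyman's $\chi^2$, removing any donor therefore lowers the weight on donor 8.

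### 3.3 Theoretical Properties and Geometric Interpretation

The condition that separates these cases is
$$\varphi\text{ is differentiable on }(0,\infty),\qquad\varphi'(w)\text{ is concave},\qquad w\varphi'(w)\text{ is convex}.\tag{W}$$
For three times differentiable penalties, it reads $-2\varphi''(w)\le w\varphi'''(w)\le0$.

**Proposition 3 (Model-averaging penalties for synthetic control).** *Let $\varphi$ be a dispersion penalty.*

1. *If (W) holds, then model averaging holds for every panel and every $\sigma>0$, both for (1) and for (2) with any $\eta>0$.*
2. *Otherwise, there are a scale $\sigma>0$, a panel, and post-treatment donor outcomes $x\in\mathbb R^N$ such that*
$$x'\hat w^{J\setminus\{j\}}=0\ \text{ for all }j\in J,\qquad x'\hat w^J=1.$$
*All of these models fit the pre-treatment data perfectly, and $\hat w^J$ is the vector of equal weights.*

*In particular, at any fixed scale, the estimator (1) with penalty $\varphi_p$ satisfies model averaging on all panels if and only if $0\le p\le2$.*

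The minimum-norm rule of SIV is thus one endpoint of the admissible range, and empirical likelihood is the other.

The first part follows from a fact about polytopes. Let $\mathcal P=\{w\in[0,\infty)^N:Bw=b\}$ be bounded, let $\mathcal P_j=\{w\in\mathcal P:w_j=0\}$, and let $Q$ be a convex polynomial of degree at most two. For a nonempty set $\mathcal F$ among $\mathcal P$ and the $\mathcal P_j$, let $S(\mathcal F)$ be the set of coordinates that do not vanish identically on $\mathcal F$. Define the center
$$c(\mathcal F)=\arg\min_{w\in\mathcal F}\ Q(w)+\sum_{i\in S(\mathcal F)}\varphi(w_i).$$

**Proposition 4 (Centers of polytopes).** *If the dispersion penalty $\varphi$ satisfies (W) and $\mathcal P$ has more than one point, then $c(\mathcal P)$ is a convex combination of the centers $c(\mathcal P_j)$ of the nonempty $\mathcal P_j$.*

With $Q=0$, this covers exact calibration. For example, entropy-balancing weights are an average of their feasible leave-one-out versions whenever the balance constraints have more than one nonnegative solution. With $Q=0$ and $\varphi=-\log$, it places the analytic center of $\mathcal P$ in the convex hull of the analytic centers of the faces $\mathcal P_j$. Other choices of $Q$ allow for fixed predictor weights, a profiled-out intercept, or the linear penalty of Abadie and L'Hour (2021).

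The freedom in the penalty has no counterpart in the measure of fit.

**Proposition 5 (Model averaging requires squared-error fit).** *Let $\rho:\mathbb R\to\mathbb R$ be differentiable, strictly convex, minimized at zero, and not quadratic. There is a panel with $N=T=3$ on which $\sum_t\rho((Y-Xw)_t)$ has a unique minimizer over each $\mathcal W^{J'}$ and these minimizers violate model averaging.*

## 4 Risk Bounds with and without Model Averaging

In either setting, write $\hat f^*(x)$ for the prediction of the full model and $\hat f^j(x)$ for the prediction without covariate or donor $j$. Given a distribution over the training data and a target $(x,y)$, let
$$\mathcal R^*=\mathrm E\big[(y-\hat f^*(x))^2\big],\qquad\overline{\mathcal R}=\frac1N\sum_{j\in J}\mathrm E\big[(y-\hat f^j(x))^2\big].$$
Proposition 5 of SIV states that $\mathcal R^*\le\overline{\mathcal R}$ under two conditions. The first is that $\hat f^*=\sum_j\hat\lambda_j\hat f^j$ with convex weights. The second, their *permutation condition*, is that no permutation $\pi$ gives $\sum_j\hat\lambda_{\pi(j)}\hat f^j$ a risk below $\mathcal R^*$.

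**Proposition 6 (Risk dichotomy).** *Consider regression under Assumption 1, or synthetic control as in (1). Call a regression penalty admissible if it satisfies (EN), and a dispersion penalty admissible if it satisfies (W).*

1. *For an admissible penalty, $\min_j\hat f^j(x)\le\hat f^*(x)\le\max_j\hat f^j(x)$ for all $x$. Moreover, $\mathcal R^*\le N\,\overline{\mathcal R}$ for every distribution, and $\mathcal R^*\le\overline{\mathcal R}$ under the permutation condition.*
2. *For any other penalty, there is a distribution with exchangeable covariates or donors (and, for synthetic control, a scale) such that $\overline{\mathcal R}=0$ and $\mathcal R^*=1$.*
3. *For an inadmissible regression penalty and any $C<\infty$, there is a nonempty open set of $(X,Y,x,y)$ on which $(y-\hat f^*(x))^2>C\max_j(y-\hat f^j(x))^2$.*

Within these classes of penalties, model averaging is therefore necessary for any distribution-free bound of the form $\mathcal R^*\le C_N\overline{\mathcal R}$ that holds for all $N$ and all scales. The third part shows that the failure in regression survives small perturbations of the data.

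## 5 Conclusion

Among strictly convex penalties applied coordinate by coordinate, the model-averaging property of SIV extends exactly to the elastic net in regression. In synthetic control, when it is required at every scale, it extends exactly to the penalties that satisfy (W).

Three limitations remain. First, we do not classify non-separable penalties. Second, for a dispersion penalty outside the Cressie–Read family, our counterexample chooses the scale, so a weaker condition than (W) might suffice at one fixed scale. Third, the results concern guarantees over all data. They do not say how often model averaging fails in applications, and we do not claim that an admissible penalty alone makes risk decrease as the model grows.

## A Proofs

We first prove the positive results. We then give one construction that yields both converses, and end with the remaining propositions.

### A.1 Penalties with Model Averaging

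**Proof of Proposition 1, part 1.** Write $\beta=\hat\beta^J$ and $q^j=\hat\beta^{J\setminus\{j\}}$. If some $\beta_j=0$, then $\beta=q^j$. Assume therefore that no coordinate of $\beta$ vanishes. Then $(\varphi'(\beta_i))_i$ is orthogonal to $\ker X$, and $\beta_i\varphi'(\beta_i)>0$ for all $i$.

Suppose that model averaging fails. All $q^j-\beta$ lie in $\ker X$, so by separation there is $u\in\ker X$ with $u'(q^j-\beta)<0$ for all $j$. Since $u\neq0$ and $\sum_i\varphi'(\beta_i)u_i=0$, some $u_i$ has the opposite sign to $\beta_i$. Let $z=\beta+\tau u$, with $\tau>0$, be the first point on this ray with a zero coordinate, say $z_j=0$. Put $q=q^j$.

The point $z$ is feasible without covariate $j$. Write $\varphi(b)=\frac c2b^2+\ell(b)$. Optimality of $q$ gives subgradients $\gamma_i\in\partial\ell(q_i)$ with $\sum_i(cq_i+\gamma_i)(z_i-q_i)=0$. Subtracting $\sum_i\varphi'(\beta_i)(z_i-q_i)=0$ yields
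$$0=c\,(q-\beta)'(z-q)+\sum_i(\gamma_i-\ell'(\beta_i))(z_i-q_i).$$
Each $z_i$ is zero or has the sign of $\beta_i$, so $\ell'(\beta_i)\in\partial\ell(z_i)$. By monotonicity of $\partial\ell$, the last sum is nonpositive. The first term equals $c\tau\,(q-\beta)'u-c\|q-\beta\|^2<0$, a contradiction. ∎

**Proof of Proposition 4.** Each center exists and is unique. Indeed, the objective is lower semicontinuous on a compact convex set, finite somewhere, and strictly convex where finite.

*Step 1: a scalar inequality.* Let $h(w)=w\varphi'(w)$. Concavity of $\varphi'$ makes its left derivative at least its right derivative, and convexity of $h$ gives the reverse inequality. So $\varphi''$ exists. It is positive because $\varphi'$ is concave and strictly increasing on $(0,\infty)$. For $a,q>0$ and $z\ge0$,
$$(\varphi'(q)-\varphi'(a))(z-q)\le\varphi''(a)(q-a)(z-a),\tag{3}$$
because the right side minus the left side equals
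$$z\big[\varphi'(a)+\varphi''(a)(q-a)-\varphi'(q)\big]+\big[h(q)-h(a)-h'(a)(q-a)\big],$$
and both brackets are nonnegative by (W). If $\varphi'(0):=\lim_{w\downarrow0}\varphi'(w)$ is finite, (3) extends to $q=0$.

*Step 2: separation.* Let $\bar w=c(\mathcal P)$, and suppose first that $\bar w_j=0$ for some $j$. If $\varphi(0)<\infty$, the objectives defining $c(\mathcal P)$ and $c(\mathcal P_j)$ differ by a constant on $\mathcal P_j$. If $\varphi(0)=\infty$, then $j\notin S(\mathcal P)$ and $\mathcal P_j=\mathcal P$. In either case $\bar w=c(\mathcal P_j)$.

Now let all $\bar w_i>0$. The gradient of the objective at $\bar w$ is orthogonal to $\ker B\neq\{0\}$, and
$$H=\nabla^2Q+\operatorname{diag}(\varphi''(\bar w_i))$$
is positive definite. Since $\mathcal P$ is bounded, every ray from $\bar w$ in a nonzero direction of $\ker B$ meets some $\mathcal P_j$. In particular, some $\mathcal P_j$ is nonempty.

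Suppose that the claim fails. Separation in the inner product given by $H$ yields $u\in\ker B$ with $u'H(c(\mathcal P_j)-\bar w)<0$ for all nonempty $\mathcal P_j$. Choose $\tau>0$ and $j$ with $z=\bar w+\tau u\in\mathcal P_j$. Put $q=c(\mathcal P_j)$ and $S=S(\mathcal P_j)$.

*Step 3: comparison of first-order conditions.* If $\varphi'(0)=-\infty$, then $q_i>0$ for all $i\in S$. Otherwise a small move toward a point of $\mathcal P_j$ that is positive on $S$ would lower the objective. So in every case $\varphi'(q_i)$ is finite for $i\in S$, and optimality of $q$ gives
$$\nabla Q(q)'(z-q)+\sum_{i\in S}\varphi'(q_i)(z_i-q_i)\ge0.$$
The same expression with the gradients evaluated at $\bar w$ is zero, because $z-q\in\ker B$ and $z_i=q_i=0$ outside $S$. Subtracting, and then using $\nabla^2Q\succeq0$ and (3), we obtain
$$\begin{aligned}0&\le(q-\bar w)'\nabla^2Q\,(z-q)+\sum_{i\in S}(\varphi'(q_i)-\varphi'(\bar w_i))(z_i-q_i)\\&\le(q-\bar w)'\nabla^2Q\,(z-\bar w)+\sum_{i\in S}\varphi''(\bar w_i)(q_i-\bar w_i)(z_i-\bar w_i)\\&\le(q-\bar w)'H(z-\bar w).\end{aligned}$$
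The last inequality adds the positive terms $\varphi''(\bar w_i)\bar w_i^2$ for $i\notin S$. The final expression equals $\tau\,u'H(q-\bar w)<0$, a contradiction. ∎

**Proof of Proposition 3, part 1.** If $\varphi$ satisfies (W), so does $\eta\varphi(\sigma\,\cdot)$. Proposition 4 with $\mathcal P=\mathcal W^J$ and $Q(w)=\|Y-Xw\|^2$ therefore proves the claim for (2). The averaging weights lie in a compact simplex, so the claim for (1) follows once we show that $\hat w_\eta^{J'}\to\hat w^{J'}$ for each $J'$. The argument for this does not use (W).

Write $w_\eta=\hat w_\eta^{J'}$, and let $w_\eta\to w^\circ$ along a sequence $\eta\downarrow0$. The penalty is bounded below on $\mathcal W^{J'}$ and finite on its relative interior. Comparing $w_\eta$ with any relative interior point $w$ gives $Q(w^\circ)\le Q(w)$. Hence $w^\circ\in\widehat{\mathcal W}^{J'}$.

Let $d=\hat w^{J'}-w^\circ$. All best fits have the same fitted values, so $Xd=0$. Also $\mathbf 1'd=0$, and $d$ vanishes outside the set $S$ in (1). Fix $\theta\in(0,1)$. If $w_i^\circ>0$, then $w_i^\circ+\theta d_i>0$, and if $w_i^\circ=0$, then $d_i\ge0$. So $w_\eta+\theta d\in\mathcal W^{J'}$ far enough along the sequence. This point has the same fit as $w_\eta$ and the same coordinates outside $S$, whence
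$$\sum_{i\in S}\varphi(\sigma w_{\eta,i})\le\sum_{i\in S}\varphi(\sigma(w_{\eta,i}+\theta d_i)).$$
The map $\varphi:[0,\infty)\to(-\infty,\infty]$ is continuous. Letting $\eta\downarrow0$ and then $\theta\uparrow1$ shows that $w^\circ$ solves (1). By uniqueness, $w^\circ=\hat w^{J'}$. ∎

### A.2 Penalties without Model Averaging

Let $D=\mathbb R$ for a regression penalty and $D=[0,\infty)$ for a dispersion penalty, and set $\varphi=\infty$ outside $D$. The range $I$ of the subdifferential $\partial\varphi$ is an open interval. It is unbounded below when $D=[0,\infty)$. For $t\in I$, let $\psi(t)$ be the unique minimizer of $\varphi(b)-tb$. The function $\psi$ is continuous and nondecreasing, and $\psi(t)=b$ exactly when $t\in\partial\varphi(b)$.

Consider an affine space $\mathcal A=a\mathbf 1+\mathcal K\subset\mathbb R^N$, where $a\in D\setminus\{0\}$ and $\mathcal K$ is a subspace orthogonal to $\mathbf 1$ on which no coordinate vanishes identically. Let $q^j$ minimize $\sum_i\varphi(w_i)$ over $\{w\in\mathcal A\cap D^N:w_j=0\}$, omitting from the sum the coordinates that vanish on this whole set. Call $\mathcal A$ a *counterexample* if all these sets are nonempty and some affine function equals $0$ at every $q^j$ and $1$ at $a\mathbf 1$.

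**Lemma 1.** *If $\varphi$ has a counterexample, then the conclusion of part 2 of Proposition 1 (if $D=\mathbb R$) or Proposition 3 (if $D=[0,\infty)$) holds.*

**Proof.** On $\mathcal A$ we have $\mathbf 1'w=aN\neq0$. The affine function therefore agrees on $\mathcal A$ with a linear function $x'w$. By Jensen's inequality, $a\mathbf 1$ minimizes $\sum_i\varphi(w_i)$ on $\mathcal A$. Choose $X$ of full row rank with kernel $\mathcal K$.

For regression, take $Y=aX\mathbf 1$. No coordinate vanishes identically on $\mathcal K$, so every column of $X$ is a linear combination of the others, and Assumption 1 holds. The estimates are $\hat\beta^J=a\mathbf 1$ and $\hat\beta^{J\setminus\{j\}}=q^j$.

For synthetic control, take $Y=X\mathbf 1/N$ and $\sigma=aN$. Then $Xw=Y$ if and only if $\sigma w\in\mathcal A$. All the donor pools thus admit a perfect fit, with $\hat w^J=\mathbf 1/N$ and $\hat w^{J\setminus\{j\}}=q^j/\sigma$. Take $\sigma x$ as the post-treatment outcomes. ∎

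The next lemma reduces the search for a counterexample to a scalar problem. For an integer $m\ge1$, let $\xi$ be one plus the mean of $m$ independent uniform signs, so that $\xi\in[0,2]$. Define
$$V(\mu)=\mathrm E[\varphi(\mu\xi);\,\xi>0],$$
where the outcome $\xi=0$ contributes zero. Suppose that $a\in D\setminus\{0\}$ and that $\varphi$ is differentiable at $a$ and at every nonzero value of $a\xi$. Put
$$t=\varphi'(a),\qquad\Delta=V'(a)-t,\qquad g(\delta)=\frac{\psi(t+\delta)}a-1\quad\text{for }\delta\in I-t.$$
A *split* is a finite sequence $\delta=(\delta_l)$ in $I-t$ with sum $\Delta$. Write $G(\delta)=\sum_lg(\delta_l)$.

**Lemma 2.** *If $\Delta\ne0$ and there are splits with $G(\delta^-)<0<G(\delta^+)$, then $\varphi$ has a counterexample.*

**Proof.** Since $g(0)=0$, we may pad both splits with zeros to a common length $L$. We index them by the integers modulo $L$. The segment $\Gamma$ from $\delta^-$ to $\delta^+$ consists of splits. Fix a positive integer $R$ with $R\,G(\delta^-)<-1$.

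*Step 1: the space.* Take $\delta\in\Gamma$ and a positive integer $M$, and put $\varepsilon=1/(M2^m)$. There are $LR$ *weak* coordinates $s_{kr}$, with $k$ modulo $L$ and $1\le r\le R$. There are also $L$ *blocks* of $1/\varepsilon$ coordinates each. The coordinates of block $l$ are $w_{l\theta i}$, with $\theta\in\{-1,1\}^m$ and $1\le i\le M$. Let $\mathcal A$ consist of the vectors with
$$w_{l\theta i}=\mu_l(s)+\theta'u_l,\qquad\mu_l(s)=a-\varepsilon\sum_{k,r}\frac{\delta_{l-k}}\Delta(s_{kr}-a),$$
where $s\in\mathbb R^{LR}$ and $u_l\in\mathbb R^m$ are arbitrary.

This affine space contains $a\mathbf 1$, and no coordinate is constant on it. Block $l$ sums to $\mu_l(s)/\varepsilon$. Because $\sum_l\delta_l=\Delta$, the sum of all coordinates is constant. So $\mathcal A$ has the required form.

*Step 2: minimization within blocks.* Fix $s$ such that every $\mu_l=\mu_l(s)$ has the sign of $a$. By Jensen's inequality, a block that does not contain the deleted coordinate is optimized at $u_l=0$. It contributes $\varphi(\mu_l)/\varepsilon$.

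Deleting $w_{l\vartheta i}$ imposes $\vartheta'u_l=-\mu_l$, which sets all $M$ copies of that coordinate to zero. This constraint and the penalty on the rest of the block are invariant under the signed permutations of $\mathbb R^m$ that fix $\vartheta$. Averaging over this group and using convexity shows that $u_l=-\mu_l\vartheta/m$ is optimal. The coordinates are then $\mu_l(1-\theta'\vartheta/m)\in D$. For uniform $\theta$ they are distributed as $\mu_l\xi$, so the block contributes $V(\mu_l)/\varepsilon$.

Set every undeleted weak coordinate to $a$. For small $\varepsilon$, uniformly in $\delta\in\Gamma$, these formulas then give a feasible point for each deletion. Its only zero coordinates are the $M$ copies, or the one deleted weak coordinate. Hence all leave-one-out sets are nonempty, and these are exactly the terms omitted from the penalty.

*Step 3: the limit $\varepsilon\to0$.* Let $V_l=V$ if the deleted coordinate is in block $l$, and $V_l=\varphi$ otherwise. Up to a constant, the remaining objective is
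$$\sum_{k,r}\varphi(s_{kr})+F(s,\varepsilon,\delta),\qquad F(s,\varepsilon,\delta)=\sum_l\frac{V_l(\mu_l(s))-V_l(a)}\varepsilon.\tag{4}$$
A deleted weak coordinate is fixed at zero and left out of the first sum.

Choose $\bar s$ larger than $|a|$ and than $\max_{\delta\in\Gamma,\,l}|\psi(t+\delta_l)|$. Restrict $s$ to the compact box $(D\cap[-\bar s,\bar s])^{LR}$. For some $\varepsilon_0>0$, we have $\mu_l(s)/a\ge1/2$ on this box for all real $\varepsilon\in(0,\varepsilon_0]$ and all $\delta\in\Gamma$. There, $F$ is jointly continuous and convex in $s$. Since each $V_l$ is differentiable at $a$, as $\varepsilon\downarrow0$ the function $F$ converges uniformly in $(s,\delta)$ to
$$F(s,0,\delta)=-\sum_{k,r}\Big(\sum_lV_l'(a)\frac{\delta_{l-k}}\Delta\Big)(s_{kr}-a).$$
The inner sum is $t+\delta_{l_0-k}$ for a deletion in block $l_0$, and it is $t$ for the deletion of a weak coordinate. At $\varepsilon=0$, the minimizer of (4) is therefore $s_{kr}=\psi(t+\delta_{l_0-k})$ in the first case. In the second case, every undeleted $s_{kr}$ equals $a$.

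The minimizer of (4) over the box is unique by strict convexity. It is continuous in $(\varepsilon,\delta)\in[0,\varepsilon_0]\times\Gamma$, because lower semicontinuity of $\varphi$ and continuity of $F$ make every limit point of minimizers a minimizer. By uniform continuity, the bounds $|s_{kr}|\le\bar s$ are slack for all small $\varepsilon$ and all $\delta\in\Gamma$. The minimizer then gives a local, and by convexity global, solution of the leave-one-out problem.

*Step 4: equalizing the predictions.* Define the affine function $\Pi=\sum_{k,r}(s_{kr}/a-1)$, which vanishes at $a\mathbf 1$. Cyclic shifts of $(k,l)$ and permutations of $r$ map the problems (4) into each other. So $\Pi$ takes one value $\Pi_1(\varepsilon,\delta)$ after every deletion in a block, and one value $\Pi_2(\varepsilon,\delta)$ after every deletion of a weak coordinate. By Step 3, both are continuous, with
$$\Pi_1(0,\delta)=R\,G(\delta),\qquad\Pi_2(0,\delta)=-1.$$
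For $M$ large, $\Pi_2<-1/2$ throughout $\Gamma$, while $\Pi_1-\Pi_2$ is negative at $\delta^-$ and positive at $\delta^+$. The intermediate value theorem gives $\delta\in\Gamma$ at which $\Pi_1$ and $\Pi_2$ have a common value $\pi\ne0$. For this $\delta$, the affine function $1-\Pi/\pi$ equals $0$ at every $q^j$ and $1$ at $a\mathbf 1$. ∎

Call $a\in D\setminus\{0\}$ *regular* if $\varphi$ is differentiable at $a$ and at $2a$. All but countably many points of $D$ are regular.

**Lemma 3.** *Suppose that $\varphi$ has no counterexample. For each regular $a$ there is a line $\ell_a(b)=\varphi'(a)+c_a(b-a)$, with $c_a>0$, such that for all $b\in D$ and $\tau\in\partial\varphi(b)$,*
$$\tau\le\ell_a(b)\ \text{ if }a>0,\qquad\tau\ge\ell_a(b)\ \text{ if }a<0.$$

**Proof.** Take $m=1$. Then $V(\mu)=\varphi(2\mu)/2$ and $\Delta=\varphi'(2a)-\varphi'(a)\ne0$. The split with the single entry $\Delta$ has $G=1$. By Lemma 2, every split has $G\ge0$.

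Let $\delta_1<0<\delta_2$ lie in $I-t$. For each large integer $n_1$, form a split from $n_1$ copies of $\delta_1$, from $n_2=\lfloor(\Delta-n_1\delta_1)/\delta_2\rfloor$ copies of $\delta_2$, and from one remainder in $[0,\delta_2)$. The function $g$ is bounded on $[0,\delta_2]$. Dividing $G\ge0$ by $n_1|\delta_1|$ and letting $n_1\to\infty$ gives $g(\delta_1)/\delta_1\le g(\delta_2)/\delta_2$.

Choose $\kappa$ between the supremum of the left side and the infimum of the right side. Then $g(\delta)\ge\kappa\delta$ on $I-t$, which means that
$$\frac{b-a}a\ge\kappa(\tau-t)\qquad\text{whenever }\tau\in\partial\varphi(b).$$
At $b=a/2$, the left side is negative and $\tau-t$ has the opposite sign to $a$. Hence $\kappa a>0$. Dividing by $\kappa$ gives the claim with $c_a=1/(\kappa a)$. ∎

**Proof of Proposition 1, part 2.** By Lemma 1, it suffices to show that a regression penalty with no counterexample satisfies (EN).

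For regular points $\tilde a<0<a$, Lemma 3 gives $\ell_{\tilde a}\le\ell_a$ on all of $\mathbb R$. These lines must be parallel, so all $c_a$ equal one constant $c>0$. For two regular points of the same sign, apply Lemma 3 with each in the role of $a$ and the other in the role of $b$. This shows that $\varphi'(a)-ca$ has the same value at both.

Thus $\varphi'(b)=cb+c_+$ for almost all $b>0$, and $\varphi'(b)=cb-c_-$ for almost all $b<0$. Integration gives (EN), where $c_+,c_-\ge0$ because zero minimizes $\varphi$. ∎

**Proof of Proposition 3, part 2 and the last claim.** By Lemma 1, it suffices to show that a dispersion penalty with no counterexample satisfies (W).

*Concavity of $\varphi'$.* Let $\chi$ be the infimum of the lines $\ell_a$ over regular $a$. By Lemma 3, $\chi$ is finite on $(0,\infty)$ and equals $\varphi'$ at regular points. It is concave, and hence continuous. Since $\varphi$ is an integral of $\chi$, it is differentiable on $(0,\infty)$ with $\varphi'=\chi$ concave.

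*Convexity of $h(b)=b\varphi'(b)$.* Suppose that the continuous function $h$ is not convex on $(0,\infty)$. It then exceeds its chord somewhere in an interval $[b_1,b_2]\subset(0,\infty)$. For small $\gamma>0$, the same is true of $h(b)+\gamma b^2$. Let $a\in(b_1,b_2)$ maximize the excess of the latter function over its chord. Then, for some constant $c$,
$$h(b)\le h(a)+c(b-a)-\gamma(b-a)^2\qquad\text{on }[b_1,b_2].$$
Set $h(0)=0$. Because $\varphi'$ is increasing, $h$ is bounded above on $[0,2a]$. So for some $C\ge 0$,
$$h(b)\le h(a)+c(b-a)-\gamma(b-a)^2+C(b-a)^4\qquad\text{on }[0,2a].$$
We have $\mathrm E[\xi]=1$, $\mathrm E[(\xi-1)^2]=1/m$, and $\mathrm E[(\xi-1)^4]\le3/m^2$. For large $m$, it follows that
$$a\Delta=\mathrm E[h(a\xi)]-h(a)\le-\frac{\gamma a^2}m+\frac{3Ca^4}{m^2}<0.$$

As $I$ is unbounded below, the single entry $\Delta$ is a split. It has $G<0$, since $\psi$ is nondecreasing and $\partial\varphi(a)=\{t\}$. Next let $\bar\delta=\varphi'(2a)-t>0$. We have $g(\bar\delta)=1$, and $g\ge-1$ because $\psi\ge0$. The split $(\bar\delta,\bar\delta,\Delta-2\bar\delta)$ therefore has $G\ge1$. Lemma 2 now gives a counterexample, which is a contradiction. This proves (W).

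Finally, $\varphi_p'''(w)=(p-2)w^{p-3}$ and $(w\varphi_p'(w))''=p\,w^{p-2}$, so $\varphi_p$ satisfies (W) exactly when $0\le p\le2$. The functions $\varphi_p(\sigma w)$ and $\sigma^p\varphi_p(w)$ differ by an affine function of $w$. Because weights sum to one, this difference does not affect (1), so the scale is irrelevant. ∎

### A.3 Variance, Fit, and Risk

**Proof of Proposition 2.** As $\varphi$ is not a multiple of $b^2$, it has nonzero points of differentiability $b_1,b_2$ with $\varphi'(b_1)/b_1\ne\varphi'(b_2)/b_2$. We can thus choose a multiple $v$ of $(b_2,-b_1)'$ such that $v_1\varphi'(b_1)+v_2\varphi'(b_2)$ exceeds the right derivative of $\varphi$ at zero. That derivative is nonnegative, so both entries of $v$ are nonzero. Hence $X=(I_2\ \ v)$ satisfies Assumption 1.

For $Y=b=(b_1,b_2)'$, the interpolating models are $(b-sv,\,s)$, and $\hat\beta^{J\setminus\{3\}}=(b,0)$. The penalty has a negative right derivative at $s=0$, so $\hat\beta^J$ has $s>0$. Since $v'b=0$,
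$$\|\hat\beta^J\|^2=\|b\|^2+s^2(1+\|v\|^2)>\|\hat\beta^{J\setminus\{3\}}\|^2.$$
For $Y=0$, both estimates vanish. Let $Y$ equal $b$ or $0$ with equal probability. The trace of each variance is then one quarter of the corresponding squared norm above. ∎

**Proof of Proposition 5.** The derivative $\rho'$ is continuous and not affine. So there are $b\in\mathbb R$ and $d>0$ with
$$\zeta=\rho'(b-d)+\rho'(b+d)-2\rho'(b)\ne0.$$
Put $\kappa=3d/2$. Choose $\gamma$ with $\gamma\zeta>\kappa(\rho'(b+d)-\rho'(b-d))$, which forces $\gamma\neq0$, and put $\tilde\gamma=-2\gamma\rho'(b)/\rho'(1)$. Use the coordinates $u=w_1-w_2$ and $s=w_3-1/3$ on the simplex. Any three affine functions of $w$ can be written as $Y-Xw$, so we may take the residuals to be
$$b+\kappa u+\gamma s,\qquad b-\kappa u+\gamma s,\qquad1+\tilde\gamma s.$$
The objective is strictly convex in $(u,s)$, and its gradient vanishes at $(0,0)$. The full solution therefore has $w_3=1/3$.

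Removing donor 1 or 2 imposes $u=\mp(2/3-s)$. On either edge, the derivative of the objective in $s$ at $s=0$ is
$$(\gamma+\kappa)\rho'(b-d)+(\gamma-\kappa)\rho'(b+d)-2\gamma\rho'(b)=\gamma\zeta-\kappa(\rho'(b+d)-\rho'(b-d))>0.$$
Both solutions thus have $w_3<1/3$. Removing donor 3 gives $w_3=0$. No convex combination of the three has $w_3=1/3$. ∎

**Proof of Proposition 6.** For part 1, model averaging places $\hat f^*(x)$ between the smallest and the largest $\hat f^j(x)$. Hence
$$(y-\hat f^*(x))^2\le\max_j(y-\hat f^j(x))^2\le\sum_j(y-\hat f^j(x))^2,$$
and taking expectations gives $\mathcal R^*\le N\overline{\mathcal R}$. The bound under the permutation condition is Proposition 5 of SIV, as stated in Section 4.

For part 2, take the data from part 2 of Proposition 1 or 3, set $y=0$, and relabel the covariates or donors uniformly at random.

For part 3, it suffices to show that the regression estimates are continuous in $(X,Y)$ on the open set where Assumption 1 holds. Consider one model, and restrict $X$ to its columns. If $\beta$ solves the problem at $(X,Y)$, then $\beta+\tilde X'(\tilde X\tilde X')^{-1}(\tilde Y-\tilde X\beta)$ is feasible at nearby $(\tilde X,\tilde Y)$ and tends to $\beta$ as $(\tilde X,\tilde Y)\to(X,Y)$. The penalty is continuous and coercive. So the nearby solutions are bounded, and all their limit points solve the problem at $(X,Y)$. Uniqueness gives continuity. The strict inequality in part 3 holds at the data of Proposition 1, part 2, with $y=0$, and therefore on a neighborhood of those data. ∎
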